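# The Order of Entropies Needed for Info-Clustering: Lower Bounds for Markov Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agglomerative info-clustering was proposed partly because the entropies of large sets are hard to estimate. We determine when the entropies of sets of bounded size can suffice, for Markov random fields with arbitrary finite alphabets on any given class of connected graphs. The first agglomerative threshold, which is the maximum normalized total correlation, can be approximated within a bounded factor iff the ∞-admissibility is bounded. It can be approximated arbitrarily well iff the treewidth is bounded, and otherwise no factor below 3/2 is possible. The first divisive threshold, like the whole hierarchy, can be approximated within a bounded factor iff the bonds have bounded vertex boundaries. Each of these can be computed exactly iff the blocks have bounded maximum leaf number. On graphs of maximum degree $\Delta\ge4$, the best worst-case factor for the first agglomerative threshold is exactly $\Delta$, for every fixed set size above $\Delta$. These lower bounds persist for strictly positive distributions.

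**Index Terms**

multivariate mutual information; agglomerative clustering; total correlation; Markov random field; treewidth; lower bounds

## I. Introduction

Info-clustering [2] arranges random variables (RVs) in a hierarchy according to their multivariate mutual information (MMI) [3]. The divisive method builds the hierarchy from the top, starting with the MMI of all the RVs. Chan, Al-Bashabsheh and Zhou [1] showed that it can also be built from the bottom, starting with the subsets of maximum normalized total correlation. Both methods access the source through an entropy oracle.

One reason given in [1] for working from the bottom is that the entropy of a large set is difficult to estimate. Nevertheless, the algorithm in [1] evaluates such entropies in its first step. For a general source this is unavoidable, since independent bits and bits with one parity constraint agree on every proper subset. For a Markov tree, on the other hand, the entropies of singletons and pairs give the whole solution [2] (see [4], [5] for the MMI, and [6] for another special graph). This raises two questions. How far beyond trees can large sets be avoided? Does the agglomerative step have any advantage over the divisive one in this respect?

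In this work, we answer both questions for Markov random fields on a known graph. Call the size of a set the *order* of its entropy. We characterize the classes of graphs on which entropies of bounded order achieve each of four natural goals (Theorem 4.1). The answers show that the advantage of agglomeration is real but limited. Consider second-order Markov chains of length $n$.

- Entropies of order at most $k$ give the first agglomerative threshold within a factor $1+O(1/k)$.
- They cannot give the MMI within a factor better than $n/(2k)$.
- To identify the first cluster exactly, order about $n/2$ is necessary, even for a fixed alphabet.

The main construction (Appendix A) imposes almost as many parity checks as there are symbols, on a graph of bounded degree. All the checks can be switched off without changing any entropy of low order. To our knowledge, neither this construction nor the characterizations have appeared before.

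Several ingredients are borrowed. The switch extends the relation between Tutte's wheels and whirls [7], and our simplest gadget is Shamir's secret sharing [8]. We use the structure of the $I$-measure of a Markov random field [9], [10], and two theorems on graphs [11], [12]. The leaf-number bound parallels the bound in [13] on the VC-dimension of connected sets. The upper bound for treewidth is in the spirit of $k$-restricted Steiner trees [14].

We remark that our lower bounds concern the information carried by entropies, and so apply regardless of running time. Except in Section V, they do not apply to methods that see the marginal distributions themselves. Alphabets may grow with the graph unless a bound is stated.

Section II formulates the problem and Section III introduces the graph parameters and some elementary sources. Section IV states the main results. Section V treats estimation from samples, and Section VI concludes. The main proofs are in the appendices.

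## II. Problem formulation

Let $\mathsf Z_V$ be a vector of $n=|V|>1$ RVs with finite alphabets, and let $h(B):=H(\mathsf Z_B)$. We abbreviate $B\cup\{v\}$ and $B\setminus\{v\}$ by $B+v$ and $B-v$. For a family $\mathcal F$ of disjoint sets and a set $C$, put

$$D(\mathcal F):=\sum_{B\in\mathcal F}h(B)-h\Big(\bigcup\mathcal F\Big),\qquad T(C):=\sum_{i\in C}h(\{i\})-h(C).$$

For $|C|>1$, the MMI and the normalized total correlation are

$$I(\mathsf Z_C):=\min_{\mathcal P}\frac{D(\mathcal P)}{|\mathcal P|-1},\qquad J_{\rm T}(\mathsf Z_C):=\frac{T(C)}{|C|-1},$$

where $\mathcal P$ ranges over the partitions of $C$ into at least two parts. The *clusters* at threshold $\gamma$ are the maximal sets $C$ with $I(\mathsf Z_C)>\gamma$. They are encoded by the *similarities*

$$\sigma(i,j):=\max_{C\ni i,j}I(\mathsf Z_C),\qquad i\ne j .$$

The first agglomerative threshold is $I^*:=\max_{i,j}\sigma(i,j)$. The first clusters to form, denoted by $\mathcal C^*$, are the maximal sets with MMI equal to $I^*$.

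**Proposition 2.1 ([1, (2.7), Theorems 5.1 and 5.2])**

1. If $B_1\cap B_2\neq\emptyset$ and $|B_1|,|B_2|>1$, then $I(\mathsf Z_{B_1\cup B_2})\ge\min\{I(\mathsf Z_{B_1}),I(\mathsf Z_{B_2})\}$.
2. $I^*=\max_C J_{\rm T}(\mathsf Z_C)$, and $\mathcal C^*$ consists of the maximal maximizers.
3. For $\gamma\ge I(\mathsf Z_V)$, let $\mathcal P_\gamma$ be the partition of $V$ into the clusters at $\gamma$ and the remaining singletons. Then $D(\mathcal F)\le\gamma(|\mathcal F|-1)$ for every non-empty $\mathcal F\subseteq\mathcal P_\gamma$. □

By the first item, the first divisive threshold $I:=I(\mathsf Z_V)$ equals $\min_{i,j}\sigma(i,j)$.

Let $G$ be a connected graph on $V$. We call $\mathsf Z_V$ a *field on* $G$ if $\mathsf Z_A$ and $\mathsf Z_B$ are independent given $\mathsf Z_S$ whenever $S$ separates $A$ from $B$. This holds if the distribution *factorizes*, i.e., is a product of non-negative functions on cliques [15, Proposition 3.8].

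Throughout, $k\ge2$. Two fields on $G$ are *$k$-equivalent* if their entropy functions agree on all sets of size at most $k$.

**Definition 2.2** For $Q\in\{I^*,I,\sigma\}$, let $\rho_k(Q,G)$ be the least $\rho\in[1,\infty]$ such that $Q\le\rho\,Q'$ whenever $Q$ and $Q'$ come from $k$-equivalent fields on $G$. For $\sigma$, this is required at every pair $i,j$. For a class $\mathcal G$ of connected graphs, $\rho_k(Q,\mathcal G):=\sup_{G\in\mathcal G}\rho_k(Q,G)$. □

Thus $\rho_k$ is the best $\rho$ for which some function $\hat Q$ of the entropies of order at most $k$ always satisfies $\hat Q\le Q\le\rho\hat Q$. Indeed, the infimum of $Q$ over an equivalence class is such a function.

**Example 1** Let $n=2m+1$ and $\theta\in\{1,-1\}$. Take independent uniform RVs $\mathsf K\in\mathbb F_3^2$ and $\mathsf A_t,\mathsf B_t\in\mathbb F_3$ for $1\le t\le m$. Define

$$\begin{aligned}
\mathsf Z_1&:=(\mathsf K,\ \mathsf A_1-\mathsf B_1), & \mathsf Z_{2t}&:=(\mathsf A_t,\mathsf B_t)\quad(1\le t\le m),\\
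\mathsf Z_n&:=(\mathsf K,\ \mathsf A_m-\theta\mathsf B_m), & \mathsf Z_{2t+1}&:=(\mathsf K,\ \mathsf A_{t+1}-\mathsf A_t,\ \mathsf B_{t+1}-\mathsf B_t)\quad(1\le t<m).
\end{aligned}$$

The distribution factorizes on the graph joining indices at distance at most two. It is therefore a second-order Markov chain, with at most 81 letters.

Let $O$ be the set of odd indices. If $S$ omits $2t+1$, then negating $\mathsf B_s$ for all $s>t$ shows that $h(S)$ does not depend on $\theta$. If $S\supsetneq O$, then $\mathsf Z_S$ determines everything. Hence the two entropy functions differ *only at* $O$. In ternary units, $h(O)$ is $2m+2$ for $\theta=-1$ and $2m+1$ for $\theta=1$.

For $\theta=-1$, we have $J_{\rm T}(\mathsf Z_V)=J_{\rm T}(\mathsf Z_O)=2$, which is the maximum by Lemma 3.2 below. So $V$ is the only cluster. For $\theta=1$, we have $J_{\rm T}(\mathsf Z_O)=2+1/m$, and so $\mathcal C^*=\{O\}$. □

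## III. Graph parameters and elementary sources

Let $N(U)$ be the set of vertices outside $U$ that have a neighbor in $U$. We use four parameters.

- The *∞-admissibility* $a(G)$ is the least $a$ such that every $X\subseteq V$ with $|X|>1$ has an element $i$ for which some $S\subseteq V-i$ with $|S|\le a$ meets all paths from $i$ to $X-i$. It is at most the maximum degree.
- The *treewidth* is denoted by $w(G)$.
- A *bond* is a partition $\{U,V\setminus U\}$ into two connected sets. We let $b(G)$ be the largest $|N(U)|$ over all sides $U$ of bonds.
- A *block* is a maximal connected subgraph without a cut vertex. We let $\ell(G)$ be the largest $|N(U)\cap B|$ over all blocks $B$ and non-empty connected $U\subseteq B$. For a block with at least three vertices, this maximum is the largest number of leaves of a spanning tree.

The following classes tell the parameters apart.

| Class | $a$ | $w$ | $b$ | $\ell$ |
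|---|---|---|---|---|
| trees | 1 | 1 | 1 | 1 |
| cycles with a triangle built on each edge | 2 | 2 | $\le4$ | $\ge n/2$ |
| second-order chains | 2 | 2 | $\ge n/2$ | $\ge n/2$ |
| square grids | $\le4$ | $\sqrt n$ | $\ge\sqrt n$ | $\ge\sqrt n$ |

For non-empty $U$, let $e_U(B)$ be 1 if $B$ meets $U$ and 0 otherwise. These functions are linearly independent.

**Proposition 3.1 ([9]; see [10, Section 2.3])** The entropy function of a field on $G$ is a real linear combination of the $e_U$ with $U$ connected. □

We build fields by superposing independent sources, so that their entropy functions add. The following two sources factorize over the edges of $G$ when $U$ is connected.

- A *packet* of weight $x$ on $U$ is an RV of entropy $x$ observed by every vertex of $U$. Its entropy function is $xe_U$.
- A *star* $(U,A,r)$ has $A\subseteq N(U)$ and $r\le m:=|A|$. Fix a prime $q\ge m$ and distinct $\alpha_i\in\mathbb F_q$ for $i\in A$. Every vertex of $U$ observes a uniform vector $(\mathsf W_0,\dots,\mathsf W_{m-1})\in\mathbb F_q^m$, and $i\in A$ observes $\sum_{t<r}\mathsf W_t\alpha_i^t$.

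In units of $\log q$, a star has

$$h(B)=\begin{cases}m,&B\cap U\ne\emptyset,\\ \min\{|B\cap A|,r\},&\text{otherwise.}\end{cases}\tag{3.1}$$

Stars that differ only in $r\ge k$ are therefore $k$-equivalent.

**Lemma 3.2** If $I(\mathsf Z_i\wedge\mathsf Z_{A-i})\le c$ for all $i\in A$, and $h(\{v\})\le c$ for all $v\notin A$, then $I^*\le c$. □

PROOF List any set $C$ with the elements of $A$ first. By the chain rule, $T(C)$ is the sum of the $|C|-1$ mutual informations between an element and its predecessors. Each is at most $c$. ■

## IV. Main results

**Theorem 4.1** Let $\mathcal G$ be any class of connected graphs.

1. $\rho_k(I^*,\mathcal G)<\infty$ for some $k$ iff $a$ is bounded on $\mathcal G$.
2. $\rho_k(I^*,\mathcal G)\to1$ as $k\to\infty$ iff $w$ is bounded on $\mathcal G$. Otherwise $\rho_k(I^*,\mathcal G)\ge3/2$ for every $k$.
3. For $Q\in\{I,\sigma\}$, $\rho_k(Q,\mathcal G)<\infty$ for some $k$ iff $b$ is bounded on $\mathcal G$.
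4. For $Q\in\{I^*,I,\sigma\}$, $\rho_k(Q,\mathcal G)=1$ for some $k$ iff $\ell$ is bounded on $\mathcal G$. □

The four items follow from Theorems 4.2–4.5, respectively. The upper bounds in the first two are attained by restricting the maximization of [1] to small sets:

$$I_k^*:=\max_{1<|C|\le k}J_{\rm T}(\mathsf Z_C)\le I^*.$$

**Theorem 4.2** Let $a=a(G)$.

1. $\rho_k(I^*,G)\ge(a-4k)/(16k^2)$. If $k>a$, then $I^*\le aI_k^*$, and so $\rho_k(I^*,G)\le a$.
2. Fix $\Delta\ge4$ and $\epsilon\in(0,1)$. For every $k$, some graph of maximum degree $\Delta$ with $O(k^2\log^2k)$ vertices carries two $k$-equivalent fields with alphabets of size at most $3^\Delta$ such that, in ternary units, $I^*\le1$ for one and $I^*\ge(1-\epsilon)\Delta$ for the other.

Consequently, for the class of connected graphs of maximum degree at most $\Delta$, where $\Delta\ge4$, we have $\rho_k(I^*,\mathcal G)=\Delta$ for every $k>\Delta$. □

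PROOF See Appendix B. ■

In other words, the estimate $I^*_{\Delta+1}$ is already optimal in the worst case. Raising the order to $o(\sqrt n/\log n)$ does not improve its factor.

**Theorem 4.3**

1. If $w(G)\le w$ and $k\ge w+2$, then $I^*\le\big(1+w/\lfloor(k-w)/2\rfloor\big)I_k^*$.
2. For $w\ge2$, the complete bipartite graph $K_{w,2k}$, whose treewidth is at most $w$, has $\rho_k(I^*,K_{w,2k})\ge1+(w-1)/(4k)$.
3. For every $k$ and $\epsilon\in(0,1)$, *every* connected graph of sufficiently large treewidth has $\rho_k(I^*,G)\ge\frac32(1-\epsilon)$. □

PROOF See Appendix B. ■

The divisive step and the remaining levels are governed by a different parameter.

**Theorem 4.4** Let $b=b(G)$.

1. $b/k\le\rho_k(I,G)\le\rho_k(\sigma,G)$.
2. If $k\ge2b$, then $\rho_k(\sigma,G)\le b$.
3. If $6(w(G)+1)\le k\le n$, then $\rho_k(I,G)\le4n/k$. □

PROOF See Appendix B. ■

**Example 2** For the graph of Example 1, the odd and even indices form a bond, and so $b\ge n/2$. For $18\le k\le n$, the best factor for the MMI is therefore $\Theta(n/k)$, whereas the best factor for $I^*$ is $1+O(1/k)$. For a tree, $b=1$, and the second item recovers the known fact that order two suffices. □

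When exact answers are required, the advantage of agglomeration disappears.

**Theorem 4.5** For any connected $G$ and $k\ge2$, the following statements are equivalent. For every field on $G$, the entropies of order at most $k$ determine

- (a) the threshold $I^*$;
- (b) the first clusters $\mathcal C^*$;
- (c) the MMI $I$;
- (d) all the similarities;
- (e) the entropy of every set contained in a block.

The statements hold if $k\ge\ell(G)+1$ and fail if $k<\ell(G)$. □

PROOF See Appendix B. ■

Both remaining possibilities occur. For $n\ge4$, the graphs $K_n$ and $K_n$ minus an edge have $\ell=n-1$. The first needs order $n$, by the parity example. For the second, order $n-1$ suffices, because $h(V)$ follows from one conditional independence.

Our examples use deterministic relations, but these can be removed.

**Proposition 4.6** The lower bounds on $\rho_k$ in Theorems 4.1–4.4, and the failures of (a)–(e) in Theorem 4.5, remain valid for strictly positive distributions, possibly on larger alphabets. □

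PROOF See Appendix B. ■

## V. Estimation from samples

The two first steps also differ for methods that see raw data.

**Proposition 5.1** Consider i.i.d. samples of a field on $G$ with alphabets of size at most $q$, and require success probability $2/3$.

1. If $w(G)\le w$, then $O(\log n)$ samples give $I^*$ within an additive error $\epsilon$. The constant depends only on $q$, $w$ and $\epsilon$.
2. If $q\ge6$, then distinguishing $I=0$ from $I\ge\frac12$ bit needs at least $\sqrt{2b(G)/3}$ samples. □

PROOF See Appendix B. ■

On second-order chains, the agglomerative threshold thus needs $O(\log n)$ samples and the divisive one needs $\Omega(\sqrt n)$.

## VI. Conclusion

We have characterized the graph classes on which info-clustering can dispense with entropies of large sets. Bounded treewidth is exactly what makes the first agglomerative threshold approximable to any accuracy. It is not enough for approximating the whole hierarchy, or for finding the first cluster exactly. The characterizations are complete, but some of the quantitative bounds are not tight. In particular, we have not determined the best dependence on $k$ in Theorem 4.2(1), or the sample complexity of the MMI.

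## Appendix A: Hiding Parity Checks

Fix a matrix $A\in\mathbb F_3^{R\times M}$ with $M\ge3$, and a sign $\theta\in\{1,-1\}$. Let $(\mathsf X_t,\mathsf Y_{jt})$, for $1\le j\le R$ and $1\le t\le M$, be a uniformly random solution over $\mathbb F_3$ of

$$\mathsf Y_{jt}+A_{jt}\mathsf X_t-\mathsf Y_{j,t+1}=0,\qquad\text{where }\mathsf Y_{j,M+1}:=\theta\,\mathsf Y_{j1}.\tag{A.1}$$

Summing over $t$ gives $(A\mathsf X)_j=(\theta-1)\mathsf Y_{j1}$, and the other equations merely define the remaining $\mathsf Y_{jt}$. Hence $\mathsf X$ is uniform on $\mathbb F_3^M$ if $\theta=-1$, and uniform on $\ker A$ if $\theta=1$.

**Lemma A.1** Let $K\ge1$ and $M-R>K(2+3\log_3M)$. There is a matrix $A$ of rank $R$ such that every set of at most $K$ of these RVs has the same entropy for both signs. □

PROOF The entropy of a set of these RVs is its rank as a set of linear forms on the solution space. It suffices to show that the dependent sets of size at most $K$ are the same for both signs. A set is dependent iff it contains the support of a non-zero combination of the left sides of (A.1). With multipliers $\lambda_{jt}$, the combination has coefficients

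$$\sum_j\lambda_{jt}A_{jt}\ \text{ at }\mathsf X_t,\qquad\lambda_{jt}-\lambda_{j,t-1}\ \text{ at }\mathsf Y_{jt},\qquad\text{where }\lambda_{j0}:=\theta\lambda_{jM}.\tag{A.2}$$

Call $\lambda$ *smooth* if at most $K$ of the differences in (A.2) with $t\ge2$ are non-zero. Call it *full* if none of its $M$ columns is zero. Neither notion involves $\theta$. A smooth array is specified by its first column and its non-zero differences, so there are at most $3^R(3M^2)^K$ of them.

Choose $A$ uniformly at random. For a fixed full $\lambda$, the coefficients at $\mathsf X_1,\dots,\mathsf X_M$ are independent and uniform. The probability that at most $K$ of them are non-zero is at most $\binom MK3^{K-M}\le(3M)^K3^{-M}$. By assumption,

$$3^R(3M^2)^K\,(3M)^K3^{-M}=3^{R-M}(9M^3)^K<1.$$

So we can fix $A$ such that every full smooth $\lambda$ has more than $K$ non-zero coefficients at the $\mathsf X_t$. Applying this to arrays whose columns are all equal shows that $A$ has rank $R$.

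Now take, for either sign, a combination whose support has size at most $K$. Its array $\lambda$ is smooth, so it is not full. Let column $t_0$ be zero. Negate the columns $t>t_0$ of $\lambda$, and replace $\theta$ by $-\theta$. This leaves $\lambda_{j0}=\theta\lambda_{jM}$ unchanged: either both factors change sign, or $t_0=M$ and $\lambda_{jM}=0$. By (A.2), the coefficients with $t\le t_0$ are unchanged and those with $t>t_0$ are negated. We obtain a combination for the other sign with the same support. ■

Given $k$, $\Delta$ and $\epsilon$, apply the lemma with $K=\Delta k$, $R=\lceil(1-\epsilon)M\rceil$, and $M\ge2\Delta$ a sufficiently large multiple of $\Delta$. For fixed $\Delta$ and $\epsilon$, one can take $M=O(k\log k)$.

**Corollary A.2** Suppose that $M/\Delta$ vertices, called *terminals*, observe disjoint groups of $\Delta$ consecutive RVs $\mathsf X_t$. Suppose that every other vertex observes at most $c\le\Delta$ of the RVs in (A.1). Then the entropies of at most $k$ vertices do not depend on $\theta$. In ternary units, $I^*\le c$ for $\theta=-1$, and $I^*\ge(1-\epsilon)\Delta$ for $\theta=1$. □

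PROOF Any $k$ vertices observe at most $K$ of the RVs, which gives the first claim. For $\theta=-1$, the terminals are independent and Lemma 3.2 applies. For $\theta=1$, each terminal still has entropy $\Delta$ by the first claim, but their joint entropy is $M-R$. Their normalized total correlation is $R/(M/\Delta-1)\ge(1-\epsilon)\Delta$. ■

## Appendix B: Proofs of Main Results

PROOF (THEOREM 4.2) *Upper bound.* Given $X$ with $|X|>1$, choose $i$ and $S$ as in the definition of $a$. By the Markov property,

$$T(X)-T(X-i)=I(\mathsf Z_i\wedge\mathsf Z_{X-i})\le I(\mathsf Z_i\wedge\mathsf Z_S)\le T(S+i)\le aI_k^*.$$

Induction gives $T(X)\le a(|X|-1)I_k^*$.

*Lower bound in item 1.* We may assume $a>4k$. Put $t:=\lfloor a/2\rfloor+1$. By [11, Theorem 3], $G$ has a set $Y$ of at least $t$ vertices, no two of which can be separated by deleting fewer than $t$ other vertices. (By Menger's theorem, the admissibility in [11], which counts a trivial path, equals $a+1$.) Choose $A\subseteq Y$ with $|A|=2k$, and distinct $u_1,\dots,u_p\in Y\setminus A$, where $p:=t-2k>(a-4k)/2$.

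For each $i\in A$, the graph $G-(A-i)$ contains paths from $i$ to $u_1,\dots,u_p$ that share only $i$. Otherwise, by Menger's theorem, some $S\not\ni i$ with $|S|<p$ meets all paths from $i$ to these vertices. Some $u_j$ lies outside $S$, and it is separated from $i$ by $S\cup(A-i)$. This set has fewer than $t$ vertices, a contradiction.

Let $U_j$ be the union of the $2k$ paths ending at $u_j$, with $A$ removed. Then $U_j$ is connected and $A\subseteq N(U_j)$. Each vertex lies in at most $2k$ of the sets $U_j$. Superpose the stars $(U_j,A,r)$ for $1\le j\le p$.

- For $r=2k$, the RVs on $A$ are independent and all others have entropy at most $4k^2$. So $I^*\le4k^2$ by Lemma 3.2.
- For $r=k$, (3.1) gives $J_{\rm T}(\mathsf Z_A)=pk/(2k-1)>p/2$.

The two fields are $k$-equivalent, and so $\rho_k(I^*,G)\ge p/(8k^2)$, as required.

*Item 2.* Take a vertex $y_{jt}$ observing $\mathsf Y_{jt}$, a vertex $x_{jt}$ observing $\mathsf X_t$, and the terminals of Corollary A.2. Add the following edges:

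- a triangle on $x_{jt},y_{jt},y_{j,t+1}$, with $t$ taken modulo $M$;
- an edge between $x_{jt}$ and $x_{j+1,t}$ for $j<R$;
- an edge between $x_{1t}$ and the terminal that observes $\mathsf X_t$.

Terminals have degree $\Delta$ and the other vertices have degree at most 4. There are $O(M^2)$ vertices. The distribution is uniform subject to (A.1) on the triangles and equalities on the other edges, so it factorizes. Corollary A.2 with $c=1$ completes the proof. ■

The next two proofs use a standard separation property.

**Lemma B.1** Let $w(G)\le w$, $s\ge1$ and $|X|>2s+w$. There are sets $S\subseteq V$ and $Y\subseteq X\setminus S$, with $|S|\le w+1$ and $s\le|Y|<2s$, such that $S$ separates $Y$ from $X\setminus(Y\cup S)$. □

PROOF Take a rooted tree decomposition with bags $S_t$. By inserting bags, assume that each bag has at most one vertex missing from its parent's bag. Let $V_t$ be the union of the bags at or below $t$. Choose a lowest node $t$ with $|X\cap(V_t\setminus S_t)|\ge s$; the root satisfies this inequality.

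The sets $V_c\setminus S_t$, for the children $c$ of $t$, are disjoint unions of components of $G-S_t$. Each contains at most $s$ elements of $X$. Take $S=S_t$, and collect these elements child by child until there are at least $s$. ■

PROOF (THEOREM 4.3) *Item 1.* Let $s:=\lfloor(k-w)/2\rfloor$. We show that $T(X)\le(1+w/s)(|X|-1)I_k^*$ by induction on $|X|$. This is clear for $1\le|X|\le k$. Otherwise, take $Y$ and $S$ from Lemma B.1. Then

$$\begin{aligned}T(X)-T(X\setminus Y)&=T(Y)+I(\mathsf Z_Y\wedge\mathsf Z_{X\setminus Y})\\&\le T(Y)+I(\mathsf Z_Y\wedge\mathsf Z_S)\le T(Y\cup S).\end{aligned}$$

Since $|Y\cup S|\le k$, the last term is at most $(|Y|+w)I_k^*\le(1+w/s)|Y|I_k^*$. Apply the induction hypothesis to the non-empty set $X\setminus Y$.

*Item 2.* Let $A$ be the side of size $2k$. For each of the other $w$ vertices $u$, superpose a star $(\{u\},A,r)$ and a packet of weight $x:=2k/(w-1)$ on $A+u$. Each such $u$ has entropy $2k+x=wx$. For $r=2k$, Lemma 3.2 gives $I^*\le wx$. For $r=k$, we have $J_{\rm T}(\mathsf Z_A)>wx+w/2$. The ratio exceeds $1+1/(2x)=1+(w-1)/(4k)$.

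*Item 3.* Choose $A$, $R$ and $M$ as for Corollary A.2 with $\Delta=3$. Let $\Gamma$ be the cylindrical grid with vertices $(j,t)$, where $t$ is taken modulo $M$. Add $M/3$ further vertices, each joined to its own group of three consecutive vertices $(1,t)$. This graph is planar. By [12], every graph of sufficiently large treewidth contains a given planar graph as a minor. Fix connected branch sets and connecting edges that model $\Gamma$ in $G$.

Let every vertex in the branch set of $(j,t)$ observe $(\mathsf X_t,\mathsf Y_{jt})$.

The branch set of a further vertex contains the ends of three connecting edges, one for each of three indices $t$. In a spanning tree of this branch set, take the median of the three ends as the terminal, and let it observe the three RVs $\mathsf X_t$. The tree paths from the median to the three ends share only the median. Let the other vertices of each path observe only the corresponding $\mathsf X_t$. All remaining vertices of $G$ observe nothing.

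Each equation (A.1) is now a constraint on the edge connecting the branch sets of $(j,t)$ and $(j,t+1)$. All other constraints are equalities along edges. Hence both distributions factorize on $G$, and Corollary A.2 applies with $c=2$. ■

PROOF (THEOREM 4.4) *Item 1.* The second inequality holds because $I=\min_{i,j}\sigma(i,j)$. For the first, assume $k<b$ and take a bond with $|N(U)|=b$. Put packets of weight $L$ on $U$ and on $V\setminus U$.

Let $\mathcal P$ be a non-trivial partition other than this bond. Suppose $p_1$ of its parts meet $U$ and $p_2$ meet $V\setminus U$. Then $p_1+p_2\ge\max\{3,|\mathcal P|\}$. Independent sources contribute additively and non-negatively to $D$, so, whatever else is superposed,

$$\frac{D(\mathcal P)}{|\mathcal P|-1}\ge\frac{L(p_1+p_2-2)}{|\mathcal P|-1}\ge\frac L2.\tag{B.1}$$

Take $L=2b$ and superpose the star $(U,N(U),r)$. By (3.1), the bond has $D=r\le b$, and so $I=r$. Compare $r=k$ with $r=b$.

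*Item 2.* For any bond, the Markov property gives

$$I(\mathsf Z_U\wedge\mathsf Z_{V\setminus U})=I(\mathsf Z_{N(V\setminus U)}\wedge\mathsf Z_{N(U)}),\tag{B.2}$$

which involves entropies of order at most $2b$. Let $\mu(i,j)$ be the minimum of (B.2) over the bonds that separate $i$ from $j$. We show that $\sigma\le\mu\le b\sigma$. Such a bond splits every set containing $i$ and $j$, which gives $\sigma\le\mu$.

For the other inequality, let $\gamma:=\sigma(i,j)$. The part $C\in\mathcal P_\gamma$ containing $i$ does not contain $j$. Let $U_0$ be the component of $G[C]$ containing $i$. Let $W$ be the component of $G-U_0$ containing $j$, and put $U:=V\setminus W$. Then $\{U,W\}$ is a bond, with $N(W)\subseteq U_0\subseteq C$ and $N(U)\subseteq N(U_0)\subseteq V\setminus C$.

Let $\mathcal F$ consist of $C$ and the at most $b$ parts that meet $N(U)$. By Proposition 2.1(3), the value (B.2) is at most $D(\mathcal F)\le b\gamma$.

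*Item 3.* For a partition $\mathcal P$ of $V$, put $D_X:=\sum_{C\in\mathcal P}h(C\cap X)-h(X)$. This is non-negative, and it is non-decreasing in $X$ because conditioning reduces entropy.

Let $w=w(G)$ and $s:=\lfloor(k-w)/2\rfloor$. For $|X|>k$, take $Y$ and $S$ from Lemma B.1, and put $X':=(X\setminus Y)\cup S$. The submodular inequality for the sets $Y\cup S$ and $X'$ holds for each function $h(C\cap\cdot)$, and it is an equality for $h$ by the Markov property. Hence

$$D_X\le D_{X\cup S}\le D_{Y\cup S}+D_{X'}.$$

Here $|Y\cup S|\le k$ and $|X|-|X'|\ge s-w-1\ge k/4$. Iterating from $X=V$ produces at most $4n/k$ sets $X_t$ of size at most $k$, not depending on $\mathcal P$, such that

$$\max_tD_{X_t}\le D(\mathcal P)\le\frac{4n}k\max_tD_{X_t}.$$

Divide by $|\mathcal P|-1$ and minimize over $\mathcal P$. ■

PROOF (THEOREM 4.5) A path between two vertices of a block stays in the block. So the restriction of a field to a block is a field on that block.

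*The range of $k$.* If $k<\ell$, choose $B$ and $U$ attaining $\ell$. The stars $(U,N(U)\cap B,r)$ with $r=k$ and $r=\ell$ violate (e).

Conversely, let $S$ be a subset of a block $B$ with $|S|\ge\ell+2$, and let $i\in S$. Let $U$ be the component of $i$ in $G[B]-(S-i)$. Its at most $\ell$ neighbors in $B$ all lie in $S-i$, so some $j\in S-i$ is not among them. Then $S-i-j$ separates $i$ from $j$, and

$$h(S)=h(S-i)+h(S-j)-h(S-i-j).$$

By induction, (e) holds for $k\ge\ell+1$.

*(e) implies the rest.* Clearly (d) implies (a)–(c). For (d), we claim that any $C$ with $I(\mathsf Z_C)>\gamma$ is covered by a family of sets, connected by overlaps, each of which lies in a block and has MMI above $\gamma$. Together with Proposition 2.1(1), this expresses the clusters through entropies within blocks.

We use induction on the number of blocks. Write $V=V_1\cup V_2$, where $V_1\cap V_2=\{v\}$ and the cut vertex $v$ separates the two non-empty sets $V_1-v$ and $V_2-v$. The restriction to $V_t$ is a field on $G[V_t]$. So we may assume that $C$ meets both $V_1-v$ and $V_2-v$.

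Suppose $v\notin C$. Data processing gives

$$I(\mathsf Z_v\wedge\mathsf Z_C)\ge I(\mathsf Z_{C\cap V_1}\wedge\mathsf Z_{C\cap V_2})\ge I(\mathsf Z_C).$$

Consider a non-trivial partition of $C+v$. If $\{v\}$ is a part, deleting it lowers $D$ by $I(\mathsf Z_v\wedge\mathsf Z_C)$. Otherwise, deleting $v$ keeps the number of parts and does not increase $D$. In both cases $D(\mathcal P)\ge(|\mathcal P|-1)I(\mathsf Z_C)$. So we may assume $v\in C$.

Any partition of $C\cap V_1$ extends to $C$ by adding $C\setminus V_1$ to the part containing $v$. By the Markov property, this does not change $D$. Hence $I(\mathsf Z_{C\cap V_1})>\gamma$, and likewise for $V_2$. The claim follows by induction.

*Consequences of the failure of (e).* Suppose (e) fails on a block $B$, and let $d\ne0$ be the difference of the two entropy functions on $B$. It vanishes on sets of size at most $k$. Thus $|B|\ge3$, and every $B-v$ is connected. By Proposition 3.1, $d=\sum_Uy_Ue_U$, where $U$ ranges over the connected subsets of $B$.

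For a strictly positive vector $x$, consider packets of weights $x_U$ on these sets. For small $|\epsilon|$, the weights $x$ and $x+\epsilon y$ give $k$-equivalent fields. We choose $x$ so that the solution is sensitive to $\epsilon$.

*(a) fails.* Every $S\subseteq B$ with $|S|>1$ is the unique maximizer of $J_{\rm T}$ for some strictly positive $x$. To see this, put weight $c_v$ on $B-v$, where $c_v=1$ for $v\in S$ and $c_v=3$ otherwise. Write $c(C):=\sum_{v\in C}c_v$. Then

$$J_{\rm T}(\mathsf Z_C)=c(B)-\frac{c(C)}{|C|-1}\qquad(C\subseteq B,\ |C|>1).$$

With $\tau:=|S|/(|S|-1)\in(1,2]$, we have

$$c(C)-\tau(|C|-1)=(\tau-1)|S\setminus C|+(3-\tau)|C\setminus S|.$$

This is positive unless $C=S$, so $S$ is the unique maximizer in $B$. It remains so after adding a small weight to every connected set.

Let the vertices outside $B$ observe nothing. Including them in a set cannot create a maximizer, since $I^*>0$. Now choose $S$ with $d(S)\neq0$. Passing from $x$ to $x+\epsilon y$ changes $I^*$ by $-\epsilon d(S)/(|S|-1)$.

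*(b) fails.* Replacing $d$ by $-d$ if necessary, assume that $\mathcal A:=\{C:d(C)<0\}$ is non-empty. It contains no pair. Over subsets of $B$ of size at least two, define

$$\phi(x):=\max_{C\in\mathcal A}J_{\rm T}(\mathsf Z_C)-\max_{C\notin\mathcal A}J_{\rm T}(\mathsf Z_C).$$

By the previous step, this continuous function takes both signs on the positive orthant, so it vanishes at some $x$. Moving in the direction $y$ strictly increases the first maximum and does not increase the second. For small $\epsilon>0$, all maximizers at $x+\epsilon y$ therefore lie in $\mathcal A$, and none at $x-\epsilon y$ does. The two fields have different $\mathcal C^*$.

*(c) fails.* Let $U$ be inclusion-wise minimal with $y_U\ne0$. Then $U\ne B$, because $d$ vanishes on singletons, and $d(B)-d(B\setminus U)=y_U$. Let $\mathcal P_U$ consist of $B\setminus U$ and the singletons of $U$, and put $p:=|\mathcal P_U|$.

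Put weight 1 on the connected set $B\setminus E$ for each $E\in\mathcal P_U$. A non-empty set then has entropy $p-1$ if it lies within a part of $\mathcal P_U$, and $p$ otherwise. A partition $\mathcal P$ of $B$ with $z$ parts of the latter kind has

$$\frac{D(\mathcal P)}{|\mathcal P|-1}=p-1+\frac{z-1}{|\mathcal P|-1}.$$

The unique minimizer is $\mathcal P_U$. It remains so after small positive weights are added. Moving by $\epsilon y$ then changes $I(\mathsf Z_B)$ by $-\epsilon y_U/(p-1)$.

Finally, deleting the edges of $B$ from $G$ leaves one component for each vertex of $B$. Put a packet of sufficiently large weight on each component. No optimal partition of $V$ splits a component, and so $I(\mathsf Z_V)=I(\mathsf Z_B)$ for both fields. ■

PROOF (PROPOSITION 4.6) All the fields used for these lower bounds factorize. To *soften* such a field, add $\eta>0$ to each factor and normalize. The result is a strictly positive field, and it tends to the original as $\eta\to0$. By Proposition 3.1, we may identify entropy functions with their coefficient vectors, indexed by the connected sets.

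Fix a small $\delta>0$, and let $\Omega$ be the cube of vectors with all coordinates in $[\delta,3\delta]$. For $x\in\Omega$, soften the field of binary packets with weights $x$, and let $F_\eta(x)$ be the resulting coefficient vector. It is continuous in $(x,\eta)$, and $F_0(x)=x$. Choose $\eta>0$ such that $\|F_\eta(x)-x\|_\infty\le\delta/2$ on $\Omega$.

If $\|z-2\delta\mathbf 1\|_\infty\le\delta/2$, then $x\mapsto z+x-F_\eta(x)$ maps $\Omega$ into itself. By Brouwer's theorem, $F_\eta(x)=z$ for some $x$. Every such $z$ is thus realized by a strictly positive field.

Now let a factorizing field have coefficients $y$. Soften it to get $y'$ with $\|y'-y\|_\infty\le\delta/2$, and superpose a strictly positive field realizing $2\delta\mathbf 1+y-y'$. The result is strictly positive and has coefficients exactly $y+2\delta\mathbf 1$.

Doing this to both fields of a pair preserves $k$-equivalence. As $\delta\to0$, the quantities $I^*$, $I$ and $\sigma$ converge to their original values. For small $\delta$, the maximizers of $J_{\rm T}$ are among the original ones. All the stated bounds and failures therefore persist. ■

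PROOF (PROPOSITION 5.1) *Item 1.* Since $I^*\le\log q$, Theorem 4.3(1) gives $k=k(q,w,\epsilon)$ with $I^*-I_k^*\le\epsilon/2$. By Hoeffding's inequality and a union bound, $O(\log n)$ samples estimate all marginals of order at most $k$ to any fixed accuracy. By uniform continuity of entropy, this gives $I_k^*$ within $\epsilon/2$.

*Item 2.* Take a bond with $|N(U)|=b$, and put a one-bit packet on each side. Let all of $U$ also observe a uniform bit $\mathsf W$. Each $i\in N(U)$ is independently *active* with probability $1/b$, and observes an erasure if it is not. All alphabets have size at most 6.

- In the null field, an active vertex observes a fresh uniform bit. Then $I=0$.
- In the field indexed by $s\in\{0,1\}^{N(U)}$, an active vertex $i$ observes $\mathsf W\oplus s_i$. The bond has $D=1-(1-1/b)^b>1/2$, and so $I\ge1/2$ by (B.1).

Choose $s$ uniformly and draw $m$ samples. Conditioned on any activity pattern in which no vertex is active twice, the samples have the same law as under the null field. The other patterns have total probability at most $\binom m2/b$. Success with probability $2/3$ requires total variation distance at least $1/3$, and hence $m^2\ge2b/3$. ■
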